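# Myersonian Regression by Guessing Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Myersonian regression asks for a linear pricing policy of norm at most one that maximizes revenue on $m$ datapoints in $\mathbb{R}^n$. The main theorem of Liu, Paes Leme and Schneider is an approximation scheme with additive error $O(\epsilon m)$, given in two versions. One runs in time $\exp(\mathrm{poly}(1/\epsilon))\,\mathrm{poly}(n,m)$ but violates the norm constraint. The other respects the constraint but runs in time $n^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n,m)$.

We give one short proof of both. The algorithm samples $\lceil 1/\epsilon^4\rceil$ datapoints and tries every way of stepping forward or backward along them. The analysis is an inequality about discounted prices and a telescoping sum, and it quotes no outside result. The output respects the norm constraint and is found in time $O(2^{1/\epsilon^4}mn)$. A separate reduction shows that a smaller exponent than $4$ would solve 3-SAT with $L$ clauses in time $\exp(L^{1-\Omega(1)})$.

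## 1 Introduction

A seller who offers price $p$ to a buyer with value $v$ collects

$$\mathrm{REV}(p;v)=\max(p,0)\cdot\mathbf 1\{p\le v\}.$$

When products are described by features, the seller would like to learn from past bids a policy that maps features to prices. Medina and Mohri [2014] showed that for suitable policy classes it suffices to maximize revenue on the sample. That optimization problem is difficult because a price slightly above the value earns nothing.

**Myersonian regression** The input consists of pairs $(x^t,v^t)$, $t=1,\dots,m$, with $x^t\in\mathbb R^n$, $\|x^t\|\le1$ and $v^t\in[0,1]$. All norms are Euclidean. The problem is

$$R^*=\max_{\|w\|\le 1}R(w),\qquad R(w)=\sum_{t=1}^m \mathrm{REV}(\langle w,x^t\rangle;v^t).\tag{MR}$$

We write (UMR) for the same problem without the constraint on $\|w\|$.

Liu, Paes Leme and Schneider [2020], henceforth LPS, give two randomized algorithms with expected revenue $R^*-O(\epsilon m)$. Both begin with a Johnson–Lindenstrauss projection and search the projected space. Mapping the solution back to $\mathbb R^n$ inflates its norm. The second version repairs this with a larger projection and a convex program for each candidate.

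**Our Results** We prove the same revenue guarantee with the running time of the first version and the norm bound of the second.[1]

| | Norm of output | Running time |
|---|---|---|
| LPS, Theorem 2.3 | $O(\epsilon\sqrt n)$ | $e^{\mathrm{poly}(1/\epsilon)}\,\mathrm{poly}(n,m)$ |
| LPS, Theorem 2.4 | $\le 1$ | $n^{\mathrm{poly}(1/\epsilon)}\,\mathrm{poly}(n,m)$ |
| Theorem 2.2 below | $\le 1$ | $O(2^{1/\epsilon^4}mn)$ |

The idea is that one bit is enough to step toward an optimal policy $w^*$. On a given datapoint, we only need to know whether our price is above or below the price set by $w^*$. We do not know this bit, so we try both values. The number of steps needed depends only on $\epsilon$.

The whole proof is in Section 2. It needs no dimension reduction, net, convex program, tail bound or repetition, and it does not sort the datapoints into good and bad ones. Sections 3 and 4 are complements. They show that the simple algorithm has the best exponent one can expect, and that it generalizes from a number of samples independent of $n$.

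**Related work** We know of no proof of the pricing theorem other than that of LPS. The closest arguments concern other losses:

- Zhang et al. [2015] minimize Lipschitz losses over the unit ball. They guess real-valued predictions on a subsample, solve a constrained least-squares problem, and apply a Rademacher bound.
- Diakonikolas, Kane and Manurangsi [2019] learn halfspaces with a margin by searching a net of the top eigenspace of the data.
- The same authors [2020] simplify this by feeding random misclassified points to a mistake-bounded learner. They bound the probability that only clean points are chosen, and then repeat.
- Hopkins et al. [2022] reduce agnostic to realizable learning by running a learner on all labelings of a sample, after discretizing real labels.

Our algorithm follows the pattern of the last two works. It guesses one comparison with $w^*$ per sample, so there are no labels to discretize. Every sample admits a correct sequence of guesses, so there is no success probability to estimate or amplify.

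The individual ingredients are known. The telescoping sum is the analysis of online gradient descent (Zinkevich [2003]), which goes back to the perceptron. Krishnamurthy et al. [2021] use it with above-or-below feedback in contextual search. Enumerating the runs of an online learner appears in Zhang [2002], Ben-David et al. [2009] and Sabato et al. [2015]. Our last step is the usual online-to-batch conversion (Cesa-Bianchi et al. [2004]). Discounting prices by $1-\epsilon$ is a standard device that LPS also use. Our contribution is to combine these through Lemma 2.1, which bounds lost revenue by exactly the quantity that gradient descent controls.

On the hardness side, LPS prove that (MR) is NP-hard and that (UMR) is APX-hard. They also derive a lower bound of $2^{\Omega(\epsilon^{-1/6})}$ from the Exponential Time Hypothesis (ETH). Huchette et al. [2020] prove hardness for a box-constrained variant. Our reduction follows Diakonikolas et al. [2019] in encoding a nearly linear PCP with small weights. Its use of one coordinate as a constant is also standard; see LPS and Goel et al. [2021].

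## 2 Approximation Algorithm

Fix $\epsilon\in(0,1)$. The following lemma is all we need to know about the revenue function.

**Lemma 2.1.** *For all real $p,q$ and $v\ge 0$,*

$$\mathrm{REV}((1-\epsilon)q;v)\ \ge\ (1-\epsilon)\,\mathrm{REV}(p;v)-\frac{|q-p|}{\epsilon}.$$

*Proof.* The left side is nonnegative, so we may assume the right side is positive. This forces $0<p\le v$ and $|q-p|<\epsilon p$. Then $(1-\epsilon)q\le(1-\epsilon)(1+\epsilon)p\le v$, so the discounted price is accepted. It earns $(1-\epsilon)q\ge(1-\epsilon)p-|q-p|$. $\square$

**PTAS** Let $k=\lceil1/\epsilon^4\rceil$, and let $\Pi(z)=z/\max(1,\|z\|)$ rescale a vector into the unit ball. Draw $t_0,\dots,t_{k-1}$ independently and uniformly from $\{1,\dots,m\}$, and form

$$W_0=\{0\},\qquad W_{j+1}=\{\Pi(u\pm\epsilon^2x^{t_j}) : u\in W_j\}.$$

Among the candidates $(1-\epsilon)u$ with $u\in W_0\cup\dots\cup W_k$, output one with the largest revenue $R$.

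**Theorem 2.2.** *The algorithm uses $O(2^{1/\epsilon^4}mn)$ arithmetic operations[2] and outputs a vector $w$ with $\|w\|\le1$ and*

$$\mathbb E[R(w)]\ \ge\ (1-\epsilon)R^*-\epsilon m\ \ge\ R^*-2\epsilon m.$$

*Proof.* There are fewer than $2^{k+1}$ candidates. Each lies in the unit ball and takes $O(mn)$ operations to build and evaluate. For the revenue bound, fix an optimal solution $w^*$.

*Step 1: one branch tracks the optimal prices.* Rescaling never increases the distance to $w^*$, since for a unit vector $u$ and $r>1$,

$$\|ru-w^*\|^2-\|u-w^*\|^2=(r-1)\big(r+1-2\langle u,w^*\rangle\big)\ge0.$$

Starting from $u_0=0$, define $u_j\in W_j$ by

$$d_j=\langle u_j-w^*,x^{t_j}\rangle,\qquad u_{j+1}=\Pi\big(u_j-\mathrm{sign}(d_j)\,\epsilon^2x^{t_j}\big),$$

where $\mathrm{sign}(0)=1$. Dropping $\Pi$ and expanding the square gives

$$\|u_{j+1}-w^*\|^2\le\|u_j-w^*\|^2-2\epsilon^2|d_j|+\epsilon^4.$$

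Sum over $j<k$ and use $\|u_0-w^*\|^2\le1\le k\epsilon^4$. We get $2\epsilon^2\sum_j|d_j|\le 2k\epsilon^4$, so the average of the $|d_j|$ is at most $\epsilon^2$.

*Step 2: that branch earns nearly optimal revenue.* Apply Lemma 2.1 with $p=\langle w^*,x^{t_j}\rangle$ and $q=\langle u_j,x^{t_j}\rangle$, so that $q-p=d_j$. Averaging over $j$ and using Step 1,

$$\frac1k\sum_{j<k}\mathrm{REV}\big(\langle(1-\epsilon)u_j,x^{t_j}\rangle;v^{t_j}\big)\ \ge\ \frac{1-\epsilon}{k}\sum_{j<k}\mathrm{REV}\big(\langle w^*,x^{t_j}\rangle;v^{t_j}\big)-\epsilon.$$

The vector $u_j$ is determined by $t_0,\dots,t_{j-1}$, so it is independent of the uniform index $t_j$. Taking expectations and multiplying by $m$ therefore gives

$$\mathbb E\Big[\frac1k\sum_{j<k}R\big((1-\epsilon)u_j\big)\Big]\ \ge\ (1-\epsilon)R^*-\epsilon m.$$

Each $(1-\epsilon)u_j$ is a candidate, so $R(w)$ is at least the average in brackets. Finally, $R^*\le m$. $\square$

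## 3 Hardness of approximation

One might suspect that the exponent $4$ is a cost of so short a proof. The reduction below shows that it belongs to the problem. Expensive products limit the discount to about $\epsilon$, which leaves products priced near $\epsilon$ a slack of only $\epsilon^2$. The unit ball has room for $1/\epsilon^4$ coordinates of that size.

**Gap 3-SAT** Formulas have three literals per clause, with repetition allowed. Call a formula *$\delta$-unsatisfiable* if every assignment falsifies at least a $\delta$ fraction of its clauses. We use the following form of the PCP theorem (Dinur [2007]). There are a rational constant $\delta_0\in(0,1)$ and a polynomial-time map from formulas with $L$ clauses to formulas with $L\,\mathrm{polylog}\,L$ clauses. It sends satisfiable formulas to satisfiable ones, and unsatisfiable formulas to $\delta_0$-unsatisfiable ones.

**Lemma 3.1.** *Given a formula with $L$ clauses and a rational $\beta\in(0,1/8]$, one can build in polynomial time a dataset of $m=8L$ points with the following properties, where $T=(1/2+2\beta)L$.*

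*(a) If the formula is satisfiable, some $w$ with $\|w\|^2\le 1/4+768\beta^4L$ has $R(w)\ge T-24\beta^2L$.*

*(b) If the formula is $\delta$-unsatisfiable, every $w$, of any norm, has $R(w)\le T-\delta\beta L/2$.*

*Proof. Step 1: the dataset.* Let the variables be $X_1,\dots,X_N$, where $N\le3L$. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and put $\gamma=4\beta^2$. Represent the literal $X_i$ by $e_i/4$ and its negation by $-e_i/4$. A clause with literal vectors $y_1,y_2,y_3$ contributes eight points:

- an anchor $(e_0,\ 1/2)$;
- a pair $(\beta e_0\pm y_a,\ \beta/2-\gamma)$ for each $a=1,2,3$;
- a clause point $(\beta e_0-y_1-y_2-y_3,\ \beta/2+\gamma)$.

All features have norm at most one and all values lie in $[0,1]$.

*Step 2: satisfiable formulas.* Take $w_0=1/2$. Take $w_i=4\gamma$ if $X_i$ is true in a satisfying assignment and $w_i=-4\gamma$ otherwise. Then $\|w\|^2=1/4+256\beta^4N$. Also, $\langle w,y_a\rangle$ equals $\gamma$ for a true literal and $-\gamma$ for a false one.

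The anchor and one point of each pair are priced exactly at their values. Since some literal is true, the clause point is priced in $[\beta/2-3\gamma,\ \beta/2+\gamma]$. Each clause thus earns at least $1/2+2\beta-6\gamma$, which proves (a).

*Step 3: unsatisfiable formulas.* Suppose first that $w_0\le1/2-2\beta$. The seven values other than the anchor's sum to at most $7\beta/2$. So every clause earns at most $1/2+3\beta/2$, and (b) holds.

Otherwise $\beta w_0>\beta/2-\gamma/2$. The point $\beta e_0\pm y_a$ then sells only if $\pm\langle w,y_a\rangle<-\gamma/2$, so each pair makes at most one sale. The clause point sells only if $\sum_a\langle w,y_a\rangle>-3\gamma/2$.

Declare $X_i$ true exactly when $w_i>0$. A false literal has $\langle w,y_a\rangle\le0$, so its pair makes a sale only if $\langle w,y_a\rangle<-\gamma/2$. Hence in a falsified clause, the three pairs and the clause point cannot all make a sale. Adding up values, every clause earns at most $1/2+2\beta$, and a falsified clause earns at most $1/2+3\beta/2$. This proves (b). $\square$

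**Theorem 3.2.** *Let $c>0$. Suppose an algorithm for (MR) returns, for every $\epsilon$, a vector with $\|w\|\le1$ and $\mathbb E[R(w)]\ge R^*-\epsilon m$, in time $2^{O(\epsilon^{-c})}$ times a polynomial in the input size. Then 3-SAT with $L_0$ clauses has a bounded-error randomized algorithm running in time $\exp(L_0^{c/4}\,\mathrm{polylog}\,L_0)$.*

*Proof.* Apply the PCP theorem to obtain a formula with $L\le L_0\,\mathrm{polylog}\,L_0$ clauses. Then apply Lemma 3.1 with $\delta=\delta_0$ and $\beta=\delta/(96\lceil L^{1/4}\rceil)$. The vector in (a) lies in the unit ball. Since $\beta\le\delta/96$, the bound in (a) exceeds the bound in (b) by at least $\delta\beta L/4=\delta\beta m/32$.

Run the algorithm with $\epsilon=\delta\beta/100=\Theta(L^{-1/4})$, and accept if $R(w)$ exceeds the bound in (b). An unsatisfiable formula is never accepted. For a satisfiable one, Markov's inequality gives $R^*-R(w)\le3\epsilon m<\delta\beta m/32$ with probability at least $2/3$, and in that case we accept. The running time is $2^{O(L^{c/4})}\mathrm{poly}(L)$. $\square$

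So $c<4$ is impossible unless 3-SAT can be solved in time $\exp(L_0^{1-\Omega(1)})$. The theorem is an unconditional implication and does not assume ETH. For the status of that hypothesis, and for the same use of Dinur's theorem, see MIT Hardness Group et al. [2026].

Lemma 3.1 also recovers the two NP-hardness results of LPS. Taking $\delta=1/L$ and $\beta=\delta/96$ shows, without the PCP theorem, that (MR) is NP-hard. Taking $\delta=\delta_0$ and $\beta=\delta_0/96$ gives a gap of $\Omega(m)$ once the norm constraint is dropped, so (UMR) is APX-hard.

## 4 Generalization and Extensions

**Generalization** Let $\mathcal D$ be a distribution on datapoints. Write $F_{\mathcal D}(w)$ for the expected revenue of $w$ under $\mathcal D$, and $F_{\mathcal S}(w)$ for its average revenue on a sample $\mathcal S$.

**Corollary 4.1.** *From $O(1/\epsilon^6)$ samples of $\mathcal D$, in any dimension, one can compute in time $2^{O(1/\epsilon^4)}n$ a vector with $\|w\|\le1$ and*

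$$\mathbb E[F_{\mathcal D}(w)]\ge\sup_{\|w^*\|\le1}F_{\mathcal D}(w^*)-3\epsilon.$$

*Proof.* Build the $M<2^{k+1}$ candidates from $k$ samples of $\mathcal D$. For any $w^*$ in the unit ball, the proof of Theorem 2.2 shows that the largest value of $F_{\mathcal D}$ among them has expectation at least $F_{\mathcal D}(w^*)-2\epsilon$.

Output the best candidate on a fresh sample $\mathcal S$ of size $s=\lceil 2(k+2)/\epsilon^2\rceil$. This loses at most $2\max|F_{\mathcal S}-F_{\mathcal D}|$, where the maximum is over the candidates. For $M$ functions with values in $[0,1]$, Hoeffding's maximal inequality gives $\mathbb E\max|F_{\mathcal S}-F_{\mathcal D}|\le\sqrt{\ln(2M)/(2s)}$, which is at most $\epsilon/2$. $\square$

**Extension to reserve prices** Theorem 2.2 holds for any reward that is bounded by one and satisfies Lemma 2.1. One such reward is the revenue of a second-price auction with reserve $p$ and top bids $0\le v_2\le v_1\le1$, namely $\mathrm{SPA}(p)=\max(v_2,p)\cdot\mathbf 1\{p\le v_1\}$.

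To check the lemma, put $r=\mathrm{SPA}(p)$. As before, we may assume $r>0$ and $|q-p|<\epsilon r$. Then $p\le r\le v_1$, so $(1-\epsilon)q\le(1-\epsilon)(1+\epsilon)r\le v_1$. The discounted reserve therefore earns at least $(1-\epsilon)\max(v_2,q)\ge(1-\epsilon)r-|q-p|$.

## 5 Conclusion

Both approximation schemes of LPS follow from two facts. A discounted policy loses little revenue when its prices are close on average to the optimal ones. Gradient descent finds such prices from $\lceil1/\epsilon^4\rceil$ bits, and these bits can be enumerated.

Our lower bound applies only to algorithms that output a linear policy. We leave open whether a richer policy class allows one to compete with the best linear policy at a smaller exponent.

## Footnotes

[1] Theorem 2.2 implies both earlier statements. The first version in LPS takes $\Omega(1/\epsilon^2)$ orthogonal vectors in $\mathbb R^n$, so it presupposes $\epsilon\sqrt n=\Omega(1)$, and then $1=O(\epsilon\sqrt n)$. That reading is necessary, because the single datapoint $x=v=1$ requires norm $1-O(\epsilon)$. For the second version, $2^{1/\epsilon^4}\le n^{1/\epsilon^4}$ when $n\ge2$. When $n=1$, (MR) is solved exactly by testing $\pm1$ and the ratios $v^t/x^t$ that lie in $[-1,1]$.

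[2] Square roots count as operations, but they can be avoided by using $\Pi(z)=z/\max(1,\|z\|^2)$. The first display of Step 1 becomes $\|ru-w^*\|^2-\|u/r-w^*\|^2=(r-1/r)(r+1/r-2\langle u,w^*\rangle)\ge0$, and nothing else changes. On rational input, write each vector over a common denominator. A step then at most doubles the bit length of its entries, up to an additive polynomial term. The bit complexity is thus $2^{O(1/\epsilon^4)}$ times a polynomial in the input size.

## References

- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
- N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 2004.
- I. Diakonikolas, D. M. Kane and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. NeurIPS 2019. arXiv:1908.11335.
- I. Diakonikolas, D. M. Kane and P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. NeurIPS 2020. arXiv:2007.15220.
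- I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.
- S. Goel, A. Klivans, P. Manurangsi and D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS 2021. arXiv:2011.13550.
- M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. COLT 2022. arXiv:2111.04746.
- J. Huchette, H. Lu, H. Esfandiari and V. Mirrokni. Contextual reserve price optimization in auctions via mixed-integer programming. NeurIPS 2020. arXiv:2002.08841.
- A. Krishnamurthy, T. Lykouris, C. Podimata and R. Schapire. Contextual search in the presence of irrational agents. STOC 2021.
- A. Liu, R. Paes Leme and J. Schneider. Myersonian regression. NeurIPS 2020.
- A. Muñoz Medina and M. Mohri. Learning theory and algorithms for revenue optimization in second-price auctions with reserve. ICML 2014. arXiv:1310.5665.
- MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
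- S. Sabato, S. Shalev-Shwartz, N. Srebro, D. Hsu and T. Zhang. Learning sparse low-threshold linear classifiers. *JMLR*, 2015. arXiv:1212.3276.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
- Y. Zhang, J. D. Lee, M. J. Wainwright and M. I. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
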